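\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathsf{op}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Spectral Condition for Concentration in Quantum Gibbs States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-temperature concentration bounds for general quantum spin systems require the couplings of each spin to be small in absolute sum. We show that for two-body Hamiltonians of fixed local dimension it suffices that the operator norm of the coupling matrix be a small constant times the temperature. Every one-body observable is then sub-Gaussian in the Gibbs state, uniformly in the number of spins and in the external fields. This covers the quantum Heisenberg spin glass above a fixed temperature. If the model also has on-site sign symmetries, as zero-field XYZ models do, we obtain the Hanson--Wright inequality for invariant two-body observables and a zero-free ball for the partition function. The proof replaces spins by mixtures of complex Gaussians, one site at a time.
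\end{abstract}

\section{The Spectral Condition}

Consider $n$ quantum spins with Hilbert space $(\CC^d)^{\otimes n}$. At each site $i$ fix Hermitian operators $O_{i1},\dots,O_{iq}$ of norm at most one, for instance the Pauli matrices. Call a symmetric matrix whose blocks are indexed by the sites \emph{hollow} if its diagonal blocks vanish. For a hollow $nq\times nq$ matrix $J$ and arbitrary Hermitian one-site operators $h_i$, put
\begin{equation}
Q_J=\frac12\sum_{i,j,a,b}J_{ia,jb}\,O_{ia}O_{jb},\qquad H=\sum_i h_i+Q_J,\qquad \langle A\rangle=\frac{\tr (e^HA)}{\tr e^H}.
\end{equation}
The factor $-\beta$ is absorbed in $H$. We write $\mathbf P$ for the law of a measurement in this state.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $d$ and $q$, with the following property. If $J$ is real and $\op{J}\le c$, then every sum $X=\sum_i x_i$ of Hermitian one-site operators satisfies
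\begin{equation}
\big\langle e^{X-\langle X\rangle}\big\rangle\le \exp\Big(C\sum_i\op{x_i}^2\Big).
\end{equation}
Hence $\mathbf P(|X-\langle X\rangle|\ge t)\le 2\exp\big(-t^2/(4C\sum_i\op{x_i}^2)\big)$ for $t\ge0$.
\end{theorem}

In particular the covariance matrix of the $O_{ia}$ has bounded operator norm, which excludes magnetic long-range order of any pattern. The Curie--Weiss model shows that the condition is optimal up to the value of $c$.

For quadratic observables we need symmetry. Call the model \emph{sign symmetric} if there are signs $\chi_s(a)$, $s,a\in[q]$, with $\chi_a(a)=-1$, and unitaries $u_{is}$ on site $i$ such that
\[
u_{is}h_iu_{is}^*=h_i,\qquad u_{is}O_{ia}u_{is}^*=\chi_s(a)O_{ia}.
\]
Indices $a,b$ are in the same \emph{class} if $\chi_s(a)=\chi_s(b)$ for all $s$. A hollow matrix is \emph{invariant} if it only couples indices in the same class. Examples are XYZ models in zero field, and XY models in arbitrary transverse fields.

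\begin{theorem}\label{thm:hw}
There are $c,C>0$, depending only on $d$ and $q$, such that the following holds in every sign symmetric model. If $J$ and $M$ are real and invariant, $\op J\le c$ and $|\lambda|\le c/\op M$, then
\begin{equation}
\big\langle e^{\lambda(Q_M-\langle Q_M\rangle)}\big\rangle\le\exp\big(C\lambda^2\|M\|_F^2\big).
\end{equation}
Hence, for $t\ge0$,
\begin{equation}
\mathbf P\big(|Q_M-\langle Q_M\rangle|\ge t\big)\le2\exp\Big(-\min\Big\{\frac{t^2}{4C\|M\|_F^2},\frac{ct}{2\op M}\Big\}\Big).
\end{equation}
Moreover, $\tr(e^He^{Q_M})\ne0$ for all complex invariant $J,M$ of operator norm at most $c$.
\end{theorem}

We do not know whether the quadratic inequality, for centered $O_{ia}$, holds without symmetry. The statement about zeros does not. One Ising spin coupled with strength $\ii\theta$ to $n$ Ising spins in unit field has partition function proportional to $\operatorname{Re}\cosh^n(1+\ii\theta)$, which vanishes when $\op J=\theta\sqrt n$ is of order $n^{-1/2}$.

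For classical spins, spectral conditions go back to Bauerschmidt and Bodineau \cite{BB}; see also \cite{EKZ} and the recent one-sided criterion of \cite{GSZ}. For general quantum spins, decay of correlations, absence of zeros and concentration are known from cluster expansions and related arguments \cite{KGKRE,HMS,KS,PZC}. These require $\max_{i,a}\sum_{j,b}|J_{ia,jb}|$ to be small. For the Heisenberg spin glass $\beta n^{-1/2}\sum_{i<j}g_{ij}\,\vec\sigma_i\cdot\vec\sigma_j$, with standard Gaussian $g_{ij}$, that means $\beta=O(n^{-1/2})$. In contrast, $\op J=(2+o(1))\beta$ with high probability. Constant temperatures have been reached in particular disordered models, such as the transverse-field Sherrington--Kirkpatrick model \cite{LRRS}, whose path integral is positive. We know of no earlier operator norm condition for general noncommuting couplings.

Our starting point is Ziemann's proof \cite{Z} of the Hanson--Wright inequality \cite{RV}. He replaces independent variables by Gaussians one at a time and then evaluates a determinant. That comparison is false for Pauli matrices: $\frac14\tr e^{-t\vec\sigma_1\cdot\vec\sigma_2}=1+\frac32t^2+t^3+\cdots$ exceeds its Gaussian counterpart $(1-t^2)^{-3/2}$ for small $t>0$. We instead replace each site \emph{exactly} by a complex mixture of centered Gaussians. This works for variables that are odd under a reflection symmetry. Two copies of any quantum system have many such reflections, namely exchange combined with a shift in imaginary time. Alternating between them removes every mode but one per operator. The remaining modes are classical and carry a positive weight.

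Several ingredients are borrowed. Duplicate variables are standard in correlation inequalities \cite{L}, and conditioning on the even part of a reflection is the idea of Wolff's algorithm \cite{Wo}. The classical mode is split off as in \cite{BB}. Complex weights were represented by positive averages over complex points in \cite{We,S}. Lemma~\ref{lem:dyadic} is a variant of the factorial decay estimate for rough paths \cite{Ly}.

\section{The Proof}

\paragraph{Gaussian integrals.}
Let $E$ be a finite-dimensional Euclidean space. Polynomials on $E$ have complex coefficients and may be evaluated at complex points. For a complex symmetric matrix $\Sigma$ on $E^n$, write $\Sigma=UU^\T$ with $\op U^2=\op\Sigma$ (Takagi factorization) and put $\W_\Sigma\Psi=\E\Psi(U\xi)$, where $\xi$ is standard Gaussian. On polynomials $\W_\Sigma\Psi=(e^{\partial^\T\Sigma\partial/2}\Psi)(0)$, so adding covariances amounts to adding independent variables.

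We call $\Sigma$ \emph{$c$-small} if it is hollow, $\op\Sigma\le c$, and $\sum_j\op{\Sigma_{ij}}^2\le c^2$ for every $i$. A \emph{unit direction} is a hollow matrix $N$ with
\[
N_{ij}=Y_iY_j'^\T+Y_i'Y_j^\T\quad(i\ne j),\qquad \sum_i\op{Y_i}^2\le1,\quad\sum_i\op{Y_i'}^2\le1 .
\]
We write $\partial_N$ for the derivative with respect to $\Sigma$ in this direction.

\paragraph{Norms of polynomials.}
An \emph{atom} is a form $b^\T\phi$ with $|b|\le1$ or $\phi^\T K\phi$ with $\|K\|_F\le1$. A \emph{scalar word} is a product of atoms. A \emph{word with values in} a finite-dimensional complex normed space $\X$ is a product of quadratic atoms times
\begin{equation}\label{eq:word}
\Lambda(K_1\phi,\dots,K_p\phi),
\end{equation}
where $p\ge0$, $\|K_j\|_F\le1$, and $\Lambda$ is a $p$-linear map of norm at most one from Hilbert spaces to $\X$. For scalar and $\X$-valued polynomials, each with its own kind of word, define
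\[
\|B\|=\inf\Big\{\sum_w|c_w|\sqrt{(\deg w)!}\ :\ B=\sum_wc_ww\Big\}.
\]

\begin{lemma}\label{lem:calc}
For both kinds of polynomials the following hold.
\begin{enumerate}
\item[(a)] The norm is additive over homogeneous parts, and $\|B(\phi)\|\le\|B\|e^{|\phi|^2/2}$.
\item[(b)] If $A$ is scalar and $t^{-2}+t'^{-2}=1$, then $\|AB\|\le\|A(t'\cdot)\|\,\|B(t\,\cdot)\|$.
\item[(c)] For linear maps $U,U'$ into $E$ we have $\|B\circ U\|\le\|B(\op U\,\cdot)\|$. The polynomial $\phi\mapsto B(U\phi+U'\cdot)$, whose values are polynomials of the same kind as $B$, has norm at most $\|B((\op U+\op{U'})\,\cdot)\|$.
\end{enumerate}
\end{lemma}

A multi-affine $g:\X^n\to\CC$ can be written as $g=\sum_{S\subseteq[n]}g_S$ with $g_S$ multilinear in the arguments indexed by $S$. Let $\|g\|$ be its supremum norm on the product of unit balls. Averaging over phases gives $\|g_S\|\le\|g\|$. For scalar $A_i$ and $\X$-valued $B_i$ put
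\[
g(A,B)=\sum_S g_S\big((B_i(\phi_i))_{i\in S}\big)\prod_{i\notin S}A_i(\phi_i).
\]
The next lemma is what Gaussian replacement gives for even sites. Its constants do not depend on $n$, $E$ or $\X$.

\begin{lemma}\label{lem:even}
For $\eps\in(0,\frac14)$ there are $c,C>0$ such that the following holds. Let $\Sigma$ be $c$-small, and let $A_i$ be even scalar polynomials with $\|A_i-1\|\le\eps$. Then $Z=\W_\Sigma\prod_iA_i(\phi_i)$ is nonzero, and
\begin{enumerate}
\item[(a)] $|\W_\Sigma\prod_iA_i(\phi_i+\psi_i)|\le e^{C|\psi|^2}|Z|$ for all $\psi\in E^n$;
\item[(b)] $|\partial_NZ|\le C|Z|$ for every unit direction $N$;
\item[(c)] $|\W_\Sigma\, g(A,B)|\le\|g\|\,|Z|$ whenever $\max_i\|B_i\|\le1-2\eps$.
\end{enumerate}
\end{lemma}

We will repeatedly use Wiener's inequality: if $\sum_kf_kz^k$ is bounded by one on the unit disc, then
\begin{equation}\label{eq:wiener}
|f_k|\le1-|f_0|^2\le2(1-|f_0|)\qquad(k\ge1).
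\end{equation}

\paragraph{Alternating reflections.}
Let $\Pi_1,\Pi_2,\dots$ be orthogonal projections on $E$, with reflections $R_s=2\Pi_s-I$. Put $\Pi_{s,\ell}=\Pi_{s+\ell}\cdots\Pi_{s+1}$ and $\mu=2^{1/64}$. Assuming that the series converge, define positive definite matrices by
\begin{equation}\label{eq:G}
G_s^2=\sum_{\ell\ge0}\mu^{2\ell}\,\Pi_{s,\ell}^\T\Pi_{s,\ell}\succeq I,\qquad \bar G_s^2=G_{s-1}^2+G_s^2 .
\end{equation}
Thus $|G_sb|$ measures how long $b$ survives the projections after time $s$. We allow one further scalar variable $\psi$, on which $G_s$ and $\bar G_s$ act as the identity.

\begin{proposition}\label{prop}
There are absolute $c,C>0$ such that the following holds. Let $F_i(\phi,\psi)$ be scalar polynomials on $E\oplus\R$ such that, for all $s\ge1$,
\[
F_i(0,0)=1,\quad\|F_i\circ\bar G_s\|\le2,\quad F_i(R_s\phi,0)=F_i(\phi,0),\quad F_i(R_1\phi,-\psi)=F_i(\phi,\psi).
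\]
Let $\Sigma$ be $c$-small, with blocks that commute with every $\Pi_s$. Then $Z=\W_\Sigma\prod_iF_i(\phi_i,0)$ is nonzero, and
\[
\Big|\W_\Sigma\prod_iF_i(\phi_i,\psi_i)\Big|\le e^{C|\psi|^2}|Z|\qquad(\psi\in\R^n).
\]
Also $|\partial_NZ|\le C|Z|$ for every unit direction with $\Pi_1Y_i=\Pi_1Y_i'=0$ for all $i$.
\end{proposition}

\begin{proof}
Put $t=\mu^{1/2}$ and $t'=(1-1/\mu)^{-1/2}$. Fix $\eps\in(0,\frac14)$ and then $\delta\in(0,\eps/2)$ so small that
\[
\theta=(1+\delta)\Big(\frac{1/t+\eps}{1-3\eps}+\frac{4\delta}{\eps}\Big)<1 .
\]
Rescaling the variables by an absolute factor only changes $c$ and $C$, so we may assume
\begin{equation}\label{eq:smallF}
\|F_i\circ(2t'\bar G_s)-1\|\le\delta .
\end{equation}
The identity $G_{s-1}^2=I+\mu^2\Pi_sG_s^2\Pi_s$ gives
\begin{equation}\label{eq:Gbounds}
\op{G_{s-1}^{-1}\Pi_sG_s}\le1/\mu,\qquad\op{\bar G_s^{-1}(I-\Pi_s)G_s}\le2 .
\end{equation}
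Write $F_i(\phi)=F_i(\phi,0)$. An \emph{observable at stage $s$} consists of a space $\X$, a multi-affine $g$ on $\X^n$, and $\X$-valued polynomials $B_i$ on $E$ with $B_i(0)=0$ and $\|B_i\circ G_s\|\le1$. Its \emph{value} is $\W_\Sigma\,g(F,B)$.

\emph{Step 1: from stage $s-1$ to stage $s$.}
Let $E_+$ and $E_-$ be the range and kernel of $\Pi_s$. Then $\phi=\phi^++\phi^-$ and $\W_\Sigma=\W_+\W_-$. Let $A_i^0$ and $B_i^0$ be the restrictions of $F_i$ and $B_i$ to $E_-$. By Lemma~\ref{lem:calc}, $\|A_i^0(\eps\,\cdot)-1\|\le\delta$ and $\|B_i^0(\eps\,\cdot)\|\le\eps$.

Let $\X'$ consist of pairs $(a,b)$ of polynomials on $E_-$, with $a$ scalar and even and $b$ $\X$-valued, of degree at most the largest degree of the $F_i$ and $B_i$. Give it the norm
\[
\|(a,b)\|=\frac4\eps\|a(\eps\,\cdot)\|+\frac{\|b(\eps\,\cdot)\|}{1-3\eps}.
\]
Consider the ratio
\begin{equation}\label{eq:Gamma}
\Gamma(a,b)=\frac{\W_-\,g(A^0+a,B^0+b)}{\W_-\prod_i(A_i^0+a_i)} .
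\end{equation}
Apply Lemma~\ref{lem:even}(c) with the variables rescaled by $\eps$. For small $c$ it shows that $|\Gamma|\le\|g\|$ when $\|a_i(\eps\,\cdot)\|\le\eps/2$ and $\|b_i(\eps\,\cdot)\|\le1-3\eps$ for all $i$. Also, $\Gamma$ is holomorphic there and affine in each $b_i$.

Let $g'$ be the part of the Taylor series of $\Gamma$ that has degree at most one in each pair $(a_i,b_i)$. At one site, this truncation sends $f$ to $f(0,b)+\partial_af(0,0)[a]$. If $|f|\le1$ on the domain above, then \eqref{eq:wiener} and affinity in $b$ bound the result by $|f(0)|+\|(a,b)\|(1-|f(0)|)$. Truncating one site after another gives $\|g'\|\le\|g\|$. The map $g\mapsto g'$ is linear and fixes constants.

The numerator and denominator in \eqref{eq:Gamma} are multi-affine. Multiplying by the denominator and truncating therefore gives the polynomial identity
\[
\W_-\,g(A^0+a,B^0+b)=\sum_Sg'_S\big((a_i,b_i)_{i\in S}\big)\ \W_-\Big[\prod_{i\in S}A_i^0\prod_{i\notin S}(A_i^0+a_i)\Big].
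\]
Substitute for $(a_i,b_i)$ the pair
\[
\Delta_i(\phi_i^+)=\big(F_i(\phi_i^++\cdot)-A_i^0,\ B_i(\phi_i^++\cdot)-B_i^0\big),
\]
whose first entry is even because $F_i$ is invariant under $R_s$. Applying $\W_+$ yields
\[
\W_\Sigma\,g(F,B)=\W_\Sigma\,g'(F,B'),\qquad B_i'(\phi)=F_i(\phi^-)\,\Delta_i(\phi^+).
\]

Clearly $B_i'(0)=0$. Apply Lemma~\ref{lem:calc}(c) to $F_i\circ G_{s-1}-1$ and $B_i\circ G_{s-1}$, with $U=tG_{s-1}^{-1}\Pi_sG_s$ and $U'=\eps G_{s-1}^{-1}|_{E_-}$. Neither polynomial has a constant term, and $\op U+\op{U'}\le1/t+\eps<1$. Discarding constant terms or odd parts does not increase norms, so
\[
\|\Delta_i\circ(t\Pi_sG_s)\|\le\frac{4\delta}\eps+\frac{1/t+\eps}{1-3\eps}.
\]
By \eqref{eq:smallF} and \eqref{eq:Gbounds}, $\|F_i\circ(t'(I-\Pi_s)G_s)\|\le1+\delta$. Lemma~\ref{lem:calc}(b) now gives $\|B_i'\circ G_s\|\le\theta$. Hence $(g'(\theta\,\cdot),B'/\theta)$ is an observable at stage $s$ with the same value.

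\emph{Step 2: every observable has value at most $\|g\|\,|Z|$ in modulus.}
Suppose that $g$ maps the product of unit balls into a closed disc. Then so does $g'$. By the Schwarz--Pick lemma on complex lines through the origin, $g'(\theta\,\cdot)$ maps into a subdisc whose radius is smaller by the factor $\theta$. After $j$ steps the function is therefore $z_j+g_j$, with a constant $|z_j|\le\|g\|$ and $\|g_j\|\le\theta^j\|g\|$. The constant has value $z_jZ$. By Lemma~\ref{lem:calc}(a), the integrand belonging to $g_j$ is at most $3^ne^{|\phi|^2/2}\|g_j\|$. This is integrable since $\op\Sigma<1$. Now let $j\to\infty$.

\emph{Step 3: the first reflection.}
Take $s=1$. Let $\Theta$ be a multi-affine function of $n$ even polynomials $A_i$ on $E_-\oplus\R$, of degree at most the largest degree of the $F_i$. Suppose that
\[
|\Theta(A)|\le \kappa\,\Big|\W_-\prod_iA_i(\cdot,0)\Big|\quad\text{whenever }\max_i\|A_i(\eps\,\cdot)-1\|\le\eps .
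\]
Run Step 1 with $\Theta$ as the numerator in \eqref{eq:Gamma}, with no variables $b_i$, and with $A_i^0$ and $a_i$ regarded as functions on $E_-\oplus\R$. The last hypothesis on $F_i$ makes $\Delta_i$ even. We obtain an observable at stage $1$ with $\|g\|\le\kappa$, and Step 2 gives
\[
\big|\W_+\Theta\big((F_i(\phi_i^++\cdot,\cdot))_i\big)\big|\le \kappa|Z| .
\]
For $\Theta=1$ a finite $\kappa$ exists by Lemma~\ref{lem:even} and compactness, so $Z\ne0$. The choices $\Theta=\W_-\prod_iA_i(\cdot,\psi_i)$ and $\Theta=\partial_N\W_-\prod_iA_i(\cdot,0)$ give the two bounds. For them $\kappa$ comes from Lemma~\ref{lem:even}(a) and (b) on $E_-\oplus\R$, with zero covariance in the last coordinate.
\end{proof}

\paragraph{Spins as polynomials.}
Let $L\ge2$ be a power of two and $\tau=1/L$. For a Hermitian $k$ on site $i$ and $w=(w_{at})\in\R^q\otimes\R^L$, define the ordered product
\[
T_k(w)=\prod_{t=1}^Le^{\tau k}\Big(1+\sqrt\tau\sum_aw_{at}O_{ia}\Big).
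\]
Write $\varphi\cdot O=\sum_i\varphi_i\cdot O_i=\sum_{i,a}\varphi_{ia}O_{ia}$, and let $\mathbf 1$ denote a vector of ones. For real $\varphi$ and complex $\zeta$ and $J$,
\begin{equation}\label{eq:trotter}
\W_{J\otimes I}\bigotimes_iT_{h_i+\varphi_i\cdot O_i}(w_i+\sqrt\tau\,\zeta_i\otimes\mathbf 1)\longrightarrow e^{H+(\varphi+\zeta)\cdot O}\qquad(L\to\infty).
\end{equation}
Indeed, different times are independent under $\W_{J\otimes I}$. By Wick's formula each time contributes a sum over matchings of the sites, equal to $1+\tau(H+(\varphi+\zeta)\cdot O)+O(\tau^2)$. The convergence is locally uniform. The same sum bounds the left side by $e^{C'(1+|\varphi|+|\zeta|)}$, where $C'$ depends on $n,q,h,J$ but not on $L$.

We use two sets of variables $(w,w')\in\R^q\otimes\R^{2L}$. An \emph{interval vector} is the indicator of a set of consecutive times, for one index $a$ and one of $w,w'$.

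\begin{lemma}\label{lem:dyadic}
Let $G\succeq I$ satisfy $|G^2v|\le C_1|v|$ for all interval vectors $v$, and let $k$ have largest eigenvalue $0$. In an eigenbasis of $k$, every entry of $T_k(w)$ or $T_k(w')$, composed with $G$, has degree-$m$ part of norm at most $C_2^m$. Here $C_2$ depends only on $d,q,C_1$.
\end{lemma}

Let $\mathsf S$ be the cyclic shift of time, and let $\mathbf e=(2L)^{-1/2}\mathbf 1\in\R^{2L}$. For an integer $t$, the map $(w,w')\mapsto(\mathsf S^tw',\mathsf S^{-t}w)$ is a reflection that fixes $\R^q\otimes\mathbf e$. Let $\Pi(t)$ project onto the fixed vectors that are orthogonal to $\R^q\otimes\mathbf e$.

\begin{lemma}\label{lem:shifts}
There are integers $t_1=0,t_2,t_3,\dots$ such that the projections $\Pi_s=\Pi(t_s)$ satisfy $|\Pi_{s,\ell}v|\le C2^{-\ell/16}|v|$ for all $s,\ell\ge0$ and all interval vectors $v$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
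The $x_i$ commute, and $x_i-\langle x_i\rangle\preceq2\op{x_i}^2$ if $\op{x_i}>1$. So we may assume $\op{x_i}\le1$ for all $i$. With $\psi_i=4\op{x_i}$, splitting an exponential into $\sinh$ and $\cosh$ gives
\[
e^{x_i}\otimes e^{-x_i}=1+\psi_iy_i+\psi_i^2y_i',
\]
where $y_i$ and $y_i'$ have norm at most one and are respectively odd and even under exchange of the factors.

Use the projections of Lemma~\ref{lem:shifts}, and let $E=(\R^q\otimes\mathbf e)^\perp$. The series \eqref{eq:G} converge, and each $\bar G_s$ satisfies the hypothesis of Lemma~\ref{lem:dyadic} with an absolute $C_1$. It preserves $E$ and equals $\sqrt2I$ on $E^\perp$.

Fix $\varphi\in\R^{nq}$, and put $k_i=h_i+\varphi_i\cdot O_i$ and $\kappa=\op J$. For $\phi\in E$ and $\xi\sim N(0,I_q)$ define
\begin{align*}
P_i(w,w',z)&=(\tr e^{k_i})^{-2}\,\tr\big[(T_{k_i}(w)\otimes T_{k_i}(w'))(1+zy_i+z^2y_i')\big],\\
\tilde P_i(\phi,z)&=\E\,P_i(\phi+\ii\sqrt\kappa\,\xi\otimes\mathbf e,\,z).
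\end{align*}
Adding a scalar to $k_i$ does not change $P_i$. So Lemmata~\ref{lem:dyadic} and~\ref{lem:calc}(b) give $\delta=\delta(d,q)>0$ with $\|P_i\circ(2\delta\bar G_s)-1\|\le\frac18$. By Lemma~\ref{lem:calc}(c) and then (a),
\[
\|\tilde P_i\circ(\delta\bar G_s)-1\|\le\tfrac18\,\E e^{\kappa|\xi|^2/(2\delta^2)}\le\tfrac14
\]
for small $c$. Thus $F_i=\tilde P_i(\delta\,\cdot)/\tilde P_i(0)$ satisfies the norm hypothesis of Proposition~\ref{prop}. Its invariance under $R_s$ at $z=0$ follows from cyclicity of the trace. Since $R_1$ is the plain exchange, the last hypothesis follows from the parities of $y_i,y_i'$. Finally, $J\otimes(I-\mathbf e\mathbf e^\T)$ is $\sqrt q\,\kappa$-small and its blocks commute with the projections. For small $c$ we conclude that
\[
Z_\varphi(\psi)=\prod_i(\tr e^{k_i})^2\cdot\W_{J\otimes(I-\mathbf e\mathbf e^\T)}\prod_i\tilde P_i(\phi_i,\psi_i)
\]
satisfies $Z_\varphi(0)\ne0$ and $|Z_\varphi(\psi)|\le e^{C|\psi|^2}|Z_\varphi(0)|$, uniformly in $\varphi$ and $L$.

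In fact $Z_\varphi(0)>0$. Conjugating the coefficients of $\tr T_k(w)$ has the same effect as reversing time. Our covariances are real and invariant under time reversal, so $\tilde P_i(0)$ and $Z_\varphi(0)$ are real. Now multiply the covariance in the last display by $u\in[0,1]$, keeping the $\tilde P_i$ fixed. Then $Z_\varphi(0)$ stays real and nonzero. It is positive at $u=0$ because $\tilde P_i(0)\ge\frac34$.

It remains to average over $\varphi$. Let $\varphi,\varphi'$ be independent with law $N(0,(J+\kappa I)/2)$. Including $\xi$, the covariance applied to $\prod_iP_i$ is $J\otimes I-(J+\kappa I)\otimes\mathbf e\mathbf e^\T$. Its second term is the shift $\zeta=\ii\varphi'$ of \eqref{eq:trotter}, in both copies. Dominated convergence gives
\[
\lim_{L\to\infty}\E Z_\varphi(\psi)=\E\big[\tr(e^{H+(\varphi+\ii\varphi')\cdot O}e^X)\,\tr(e^{H+(\varphi+\ii\varphi')\cdot O}e^{-X})\big]=\tr(e^He^X)\tr(e^He^{-X}).
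\]
The last equality is the mean value property, since the law of $\varphi+\ii\varphi'$ is invariant under multiplication by a phase. Likewise $\E Z_\varphi(0)\to(\tr e^H)^2$. By positivity we may average the bound on $Z_\varphi(\psi)$, which gives $\langle e^X\rangle\langle e^{-X}\rangle\le e^{C|\psi|^2}$. Jensen's inequality $\langle e^{-X}\rangle\ge e^{-\langle X\rangle}$ proves the first claim, and Chernoff's bound gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hw}]
Take $E=\R^q\otimes\R^{2L}$ and $P_i(w,w')=\tr(T_{h_i}(w)T_0(w'))/\tr e^{h_i}$. Give $w$ covariance $J\otimes I$ and, independently, give $w'$ covariance $M\otimes I$. Let $\Pi_s$ project onto the indices $a$ with $\chi_s(a)=1$, where $s$ runs cyclically through $[q]$ from any starting point. Conjugation by $u_{is}$ shows that $P_i$ is invariant under $R_s$. Any $q$ consecutive projections have product zero, so $\op{\bar G_s}$ is bounded in terms of $q$.

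By Lemma~\ref{lem:dyadic}, Proposition~\ref{prop} applies to $F_i=P_i(\delta\,\cdot)$ for some $\delta=\delta(d,q)$, whenever $J,M$ are invariant and of norm less than a small $c$. By \eqref{eq:trotter}, the Gaussian integrals converge locally uniformly to
\[
Z(J,M)=\tr(e^He^{Q_M})\Big/\prod_i\tr e^{h_i}.
\]
Since $Z(0,0)=1$, Hurwitz's theorem shows that $Z$ has no zeros in this ball.

Let $\mathsf P$ be the orthogonal projection onto the invariant matrices, so that $\op{\mathsf PM}\le2\op M$. Put $f(M)=\log Z(J,\mathsf PM)$ for all complex $M$ with $\op M<c/2$. If $u,v$ are unit vectors supported on one class, then $2\mathsf P(uv^\T)\otimes I$, acting on $w'$, is a unit direction. Start the cycle at a symmetry that flips this class. Proposition~\ref{prop} then bounds the derivative of $f$ along $uv^\T$. Summing over classes gives $\op{\nabla f}\le C$.

For $\op M\le c/4$, Cauchy's estimate shows that the Hessian of $f$ is a bounded map in the operator norm. It is symmetric, so by duality it is also bounded in the trace norm. Interpolation of Schatten classes bounds it in the Frobenius norm. Taylor's formula for $f(\lambda M)-f(0)=\log\langle e^{\lambda Q_M}\rangle$ gives the claim after decreasing $c$. The tail bound is again Chernoff's.
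\end{proof}

\section{Proofs of Auxiliary Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Words are homogeneous, and a word of degree $m$ is bounded by $|\phi|^m\le\sqrt{m!}\,e^{|\phi|^2/2}$. This gives (a). A scalar word times a word is a word, and $\binom{m+m'}m\le t^{2m}t'^{2m'}$. This gives (b).

The first claim of (c) is immediate. For the second, substitute $U\phi+U'\phi'$ in the $m$ arguments of a word and expand. Consider a term in which $j$ arguments are $U\phi$. In a quadratic atom that receives one argument of each type, write $(U'\phi')^\T KU\phi=v^\T\phi'$ with $v=U'^\T KU\phi$. Apart from quadratic atoms in $\phi$ alone, the term is multilinear in these vectors $v$ and in the linear factors $K_lU\phi$. When they are replaced by unit vectors, what remains is a multiple of a word of degree $m-j$ in $\phi'$. So the term has norm at most $\op U^j\op{U'}^{m-j}\sqrt{j!\,(m-j)!}$. Use $j!\,(m-j)!\le m!$ and sum.
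\end{proof}

Lemma~\ref{lem:even} needs two preparations. The first says that certain complex measures average holomorphic functions as probability measures do.

\begin{lemma}\label{lem:poly}
Let $\Omega_i$ be open unit balls of finite-dimensional complex normed spaces. Let $\nu=\bigotimes_i\nu_i$ with $\nu_i=\delta_0+\eta_i$, where $\eta_i$ is a complex measure on $\frac13\overline{\Omega}_i$ of mass zero and total variation at most $\frac18$. Let $V$ be holomorphic on $\prod_i\Omega_i$, and suppose that changing one argument changes $V$ by at most $\frac12$. Then $\int e^Vd\nu\ne0$, and every holomorphic $f$ satisfies
\[
\Big|\int fe^Vd\nu\Big|\le\sup|f|\ \Big|\int e^Vd\nu\Big| .
\]
\end{lemma}

\begin{proof}
First let $n=1$, $V(0)=0$ and $|f|\le1$. Then $|\int e^Vd\nu-1|\le\frac18(\sqrt e-1)<\frac1{10}$, and
\[
\mathsf A_Vf:=\frac{\int fe^Vd\nu}{\int e^Vd\nu}=f(0)+\frac{\int(f-f(0))e^Vd\eta}{\int e^Vd\nu}.
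\]
By \eqref{eq:wiener}, $|f-f(0)|\le1-|f(0)|$ on the support of $\eta$. Hence $|\mathsf A_Vf|\le1$.

In general, integrate the first site. This replaces $f$ by $\mathsf A_Vf$, and $V$ by the holomorphic function $V'(z)=V(0,z)+\log\int e^{V(\cdot,z)-V(0,z)}d\nu_1$. Suppose that $z,z'$ differ at one site, and put $V_u=(1-u)V(\cdot,z)+uV(\cdot,z')$. Then
\[
V'(z')-V'(z)=\int_0^1\mathsf A_{V_u}\big[V(\cdot,z')-V(\cdot,z)\big]\,du ,
\]
which has modulus at most $\frac12$ by the case $n=1$. So $V'$ satisfies the same hypothesis, and induction applies.
\end{proof}

\paragraph{Gaussian replacement.}
Fix $r\ge400$. For symmetric $K_j$ with $\|K_j\|_F\le1$ and independent uniform phases $\omega_j$,
\begin{equation}\label{eq:polar}
\prod_{j=1}^l\phi^\T K_j\phi=\Big(\frac{2l}r\Big)^l\,\E\big[\bar\omega_1\cdots\bar\omega_l\,e^{\phi^\T D\phi/2}\big],\qquad D=\frac rl\sum_j\omega_jK_j .
\end{equation}
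Here $\|D\|_F\le r$ and $(2l/r)^l\le(e/r)^l\sqrt{(2l)!}$. For $l=0$ we take $D=0$ and prefactor one. A product of two linear atoms is a quadratic atom, so \eqref{eq:polar} covers all even scalar words. Therefore every even $A$ with $A(0)=1$ and $\|A\|\le2$ can be written as
\begin{equation}\label{eq:mix}
A(\phi)=\int e^{\phi^\T D\phi/2}\,(\delta_0+\eta)(dD),
\end{equation}
where $\eta$ has mass zero, total variation at most $2e/r$, and support in $\{\|D\|_F\le r\}$. The same holds for $A=\cosh$, since $\sum_{l\ge1}((2l)!)^{-1/2}<1$.

Let $\Sigma$ be $c$-small with $c\le1/(36r^2)$. Let $D$ be block diagonal and symmetric, with $\|D_i\|_F<3r$. Put $\Sigma_D=(I-\Sigma D)^{-1}\Sigma$, so that $\op{\Sigma_D}\le2c$ and $\op{D\Sigma_DD}\le\frac12$. For polynomial or exponential $\Psi$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
\W_\Sigma\big[\Psi e^{\phi^\T D\phi/2}\big]=e^{V(D)}\W_{\Sigma_D}\Psi,\qquad V(D)=-\tfrac12\tr\log(I-\Sigma D).
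\end{equation}
Since $\Sigma$ is hollow, the gradient of $V$ in $D_i$ is $\frac12(\Sigma_D)_{ii}=\frac12(\Sigma D\Sigma_D)_{ii}$. Its Frobenius norm is at most $c(\sum_j\|\Sigma_{ij}D_j\|_F^2)^{1/2}\le3rc^2$. Changing $D_i$ thus changes $V$ by at most $18r^2c^2\le\frac12$, and Lemma~\ref{lem:poly} applies to $V$.

The second preparation says that a multi-affine function cannot detect that a Gaussian vector is unbounded. Truncating the vector would lose a logarithm of the dimension.

\begin{lemma}\label{lem:haf}
There is an absolute $C_0$ such that, for every complex symmetric $m\times m$ matrix $\Sigma$ and every multi-affine $f$ on $\CC^m$,
\[
|\W_\Sigma f|\le\sup\big\{|f(z)|:\max_j|z_j|\le C_0\op\Sigma^{1/2}\big\}.
\]
\end{lemma}

\begin{proof}
Fix $m$ and an even $k\ge2$. Let $\gamma_k\ge1$ be the least constant such that $|\W_\Sigma f|\le\gamma_k$ whenever $\op\Sigma\le1$ and $f$ is multi-affine, homogeneous of degree $k$, and bounded by one on the unit polydisc. It is finite by compactness. We bound it in terms of itself.

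Take such a pair, first with $\Sigma$ real and hollow. For $\sigma$ uniform on $\{\pm1\}^m$ put
\[
u(z)=\frac{\E f(\sigma)e^{z\sigma^\T\Sigma\sigma/2}}{\E e^{z\sigma^\T\Sigma\sigma/2}}=z^{k/2}\,\W_\Sigma f+O(z^{k/2+1}).
\]
For real $z$ this is an expectation in an Ising model, so $|u(z)|\le1$. For complex $z$, the denominator is $\W_{z\Sigma}\prod_j\cosh\phi_j$, and a factor $\sigma_j$ in the numerator differentiates the $j$th factor. Use \eqref{eq:mix} and \eqref{eq:gauss} for the covariance $z\Sigma$, with $r=400$ and $|z|\le c=1/(36r^2)$. They express $u(z)$ as the average, in the sense of Lemma~\ref{lem:poly}, of $\W_{D(z\Sigma)_DD}f$. Hence $u$ is holomorphic and $|u|\le\gamma_k$ on this disc.

The function $\log|u|$ is subharmonic. In either half disc, the arc has harmonic measure at most $\frac4\pi\arctan\frac12<\frac23$ at points with $|z|\le c/2$. So $|u|\le\gamma_k^{2/3}$ there, and Cauchy's estimate gives $|\W_\Sigma f|\le(2/c)^{k/2}\gamma_k^{2/3}$.

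For general $\Sigma$ the diagonal does not affect $\W_\Sigma f$. Write the hollow part as $\Sigma_1+\ii\Sigma_2$, with real matrices of norm at most $2$. The polynomial $p(z)=\W_{\Sigma_1+z\Sigma_2}f$ has degree at most $k/2$. Bernstein's lemma gives $|p(\ii)|\le(1+\sqrt2)^{k/2}\max_{[-1,1]}|p|$. Thus $\gamma_k\le(20/c)^{k/2}\gamma_k^{2/3}$, that is, $\gamma_k\le(C_0/3)^k$ with an absolute $C_0$.

Finally, suppose that the supremum in the statement is at most one. By \eqref{eq:wiener}, the part of $f$ of degree $k\ge1$ contributes at most $2\cdot3^{-k}(1-|f(0)|)$. Summing gives $|\W_\Sigma f|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:even}]
Dividing $A_i$ and $B_i$ by $A_i(0)$, we may assume $A_i(0)=1$, $\|A_i\|\le2$ and $\|B_i\|\le1-\eps$. Take $r=400/\eps$. By \eqref{eq:mix} and \eqref{eq:gauss}, $Z=\int e^Vd\nu$, which is nonzero by Lemma~\ref{lem:poly}.

The quantities in (a) and (b) equal $\int fe^Vd\nu$ with
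\[
f=\exp\big(\tfrac12\psi^\T(D+D\Sigma_DD)\psi\big)\qquad\text{and}\qquad f=\tfrac12\tr\big(N(D+D\Sigma_DD)\big),
\]
respectively. The first is bounded by $e^{2r|\psi|^2}$. In the second, $\tr(ND)=0$ and only the hollow part of $\Sigma_D$ contributes. It is therefore bounded by
\[
2\op{\Sigma_D}\Big(\sum_i\|D_iY_i\|_F^2\Big)^{1/2}\Big(\sum_i\|D_iY_i'\|_F^2\Big)^{1/2}\le36r^2c\le1 .
\]
Lemma~\ref{lem:poly} proves (a) and (b).

For (c), we give each site a second parameter $\beta_i$, an $\X$-valued polynomial of bounded degree. Its norm $\|\beta\|_*$ is the infimum of $\sum_w|c_w|(e/r)^p\sqrt{p!}$ over decompositions into words of the form \eqref{eq:word}, without quadratic atoms, where $p=\deg w$.

Put $x_i=B_i(0)$. The polynomial $B_i-x_iA_i$ has no constant term and has norm at most $2$. Decompose it into words of positive degree with $\sum_w|c_w|\sqrt{(\deg w)!}\le3$. Suppose that $w$ is a product of $l$ quadratic atoms and a word $w_0$ of the form \eqref{eq:word}. Put $\alpha=\eps/(3(e/r)^p\sqrt{p!})$ and take one more uniform phase $\omega_0$. Consider the image of the measure
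\[
c_w\,\alpha^{-1}(2l/r)^l\,\bar\omega_0\bar\omega_1\cdots\bar\omega_l\,d\omega
\]
under $\omega\mapsto(D,\beta)$, with $D$ as in \eqref{eq:polar} and $\beta=\omega_0\alpha w_0$. Add all these measures to the measure \eqref{eq:mix}, placed at $\beta=0$. The result $\nu_i=\delta_0+\eta_i$ satisfies
\[
(A_i(\phi),B_i(\phi))=\int e^{\phi^\T D\phi/2}\,\big(1,\,x_i+\beta(\phi)\big)\,d\nu_i .
\]
Here $\eta_i$ has mass zero, total variation at most $2e/r+9e/(\eps r)\le\frac18$, and support in $\{\|D\|_F\le r,\ \|\beta\|_*\le\eps/3\}$. Since $g(A,B)$ is linear in each pair $(A_i,B_i)$,
\[
\W_\Sigma\,g(A,B)=\int fe^Vd\nu,\qquad f(D,\beta)=\W_{\Sigma_D}\,g\big((x_i+\beta_i(\phi_i))_i\big).
\]
By Lemma~\ref{lem:poly}, it remains to show $|f|\le\|g\|$ when $\|D_i\|_F<3r$ and $\|\beta_i\|_*<\eps$.

In that case $\|x_i+\beta_i\|_*<1$. As $g$ is multi-affine, convexity reduces us to
\[
x_i+\beta_i(\phi_i)=(r/e)^p(p!)^{-1/2}\Lambda(K_1\phi_i,\dots,K_p\phi_i),
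\]
with $p,\Lambda,K_j$ depending on $i$. Let $(v_{ijk})_k$ be an orthonormal basis of right singular vectors of $K_j$, and put $z_{ijk}=p^{-1/2}v_{ijk}^*\phi_i$. The map $\phi\mapsto z$ is a contraction, so the covariance of $z$ has norm at most $2c$. The substitution $K_j\phi_i=\sqrt p\sum_kz_{ijk}K_jv_{ijk}$ makes the integrand multi-affine in $z$. The vectors $K_jv_{ijk}$ are orthogonal for fixed $i,j$. So on the polydisc of radius $\rho=C_0\sqrt{2c}$, the $i$th argument of $g$ has norm at most $(r/e)^p(p!)^{-1/2}(\sqrt p\,\rho)^p\le(r\rho)^p$. For small $c$ this is at most one, and Lemma~\ref{lem:haf} gives $|f|\le\|g\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
For a dyadic set of times $\mathcal I$, let $|\mathcal I|$ be $\tau$ times its cardinality, and let $T_{\mathcal I}$ be the product over $\mathcal I$, composed with $G$. To a homogeneous polynomial assign the infimum of $\sum_w|c_w|$ over decompositions into words. Let $a_m(\mathcal I)$ be the largest row sum of these numbers for the degree-$m$ part of $T_{\mathcal I}$. Then $a_0\le1$, and
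\[
a_m(\mathcal I)\le\sum_{j=0}^ma_j(\mathcal I')\,a_{m-j}(\mathcal I'')
\]
for the two halves $\mathcal I',\mathcal I''$ of $\mathcal I$. It suffices to prove
\begin{equation}\label{eq:am}
a_m(\mathcal I)\le\frac{(C_2|\mathcal I|^{1/2})^m}{10\,m\sqrt{m!}}\qquad(m\ge1).
\end{equation}

Suppose that $b$ is supported on a subinterval of $\mathcal I$, where it is monotone with values in $[0,\sqrt\tau]$. Then $b/\sqrt\tau$ is an average of interval vectors, so $|Gb|\le|G^2b|\le C_1|\mathcal I|^{1/2}$. The eigenvalues of $k$ are nonpositive. Hence each entry of degree one is a combination of $q$ such vectors, with coefficients of modulus at most one.

Each entry of degree two is likewise a combination of $dq^2$ kernels $K$ on $\mathcal I\times\mathcal I$ whose rows and columns are $\sqrt\tau$ times such vectors. For these,
\[
\|GKG\|_F^2\le\|G^2K\|_F\|KG^2\|_F\le(C_1|\mathcal I|)^2 .
\]
So \eqref{eq:am} holds for $m=1,2$ with a suitable $C_2$.

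For $m\ge3$ we induct on $|\mathcal I|$. For a single time, $a_m=0$. Otherwise the ratio of the two sides of \eqref{eq:am} is at most
\[
2^{1-m/2}+\frac1{10}\sum_{j=1}^{m-1}\sqrt{2^{-m}\binom mj}\,\Big(\frac1j+\frac1{m-j}\Big)\le\frac1{\sqrt2}+\frac{2\pi}{10\sqrt6}<1,
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shifts}]
Take the Fourier transform in time. At frequency $0$, $\Pi(t)$ vanishes. At frequency $\omega\ne0$ it projects the two copies onto $(e^{2\pi\ii\omega t/L},1)$. Put $u_j=t_{j+1}-t_j$, and for $0\le a\le b$ define
\[
p_{a,b}(\omega)=\prod_{a<j\le b}\cos^2(\pi\omega u_j/L),\qquad X_{a,b}=\max_{N=1,2,4,\dots,L/2}\ \frac1N\sum_{\omega=1}^Np_{a,b}(\omega).
\]
For $\ell\ge1$, the squared norm of $\Pi_{s,\ell}$ at frequency $\omega\neq0$ is $p_{s,s+\ell-1}(\omega)$. An interval vector $v$ with $m$ entries equal to one has $|\hat v(\omega)|^2\le L^{-1}\min\{m,L/(2|\omega|)\}^2$ for $0<|\omega|\le L/2$. Summing over dyadic ranges of $\omega$ gives $|\Pi_{s,\ell}v|^2\le CX_{s,s+\ell-1}|v|^2$. So it suffices to arrange $X_{a,b}\le C2^{-(b-a)/8}$ for all $a<b$.

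First let the $u_j$ be independent and uniform modulo $L$, and put $\ell=b-a$. The variables $p_{a,b}(\omega)$, $1\le\omega\le L/2$, are uncorrelated, lie in $[0,1]$, and have mean $2^{-\ell}$. Hence
\[
\E X_{a,b}\le2^{-\ell}+\sum_{N=1,2,4,\dots}(2^{-\ell}/N)^{1/2}\le5\cdot2^{-\ell/2}.
\]
Define
\[
\Phi_j=\sum_{0\le a<j\le b}2^{(b-a)/8+(b-j)/8}\,\E[X_{a,b}\mid u_1,\dots,u_j].
\]
Then $\Phi_0=0$ and $\E[\Phi_{j+1}\mid u_1,\dots,u_j]\le2^{-1/8}\Phi_j+5\sum_{\ell\ge1}2^{-\ell/4}$. We can therefore fix $u_1,u_2,\dots$ in turn so that $\Phi_j$ stays below an absolute constant. The term $(a,b)$ of $\Phi_b$ is $2^{(b-a)/8}X_{a,b}$, which proves the claim.
\end{proof}

\end{document}
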